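# Learning Anisotropic Multi-Index Models: Spectral Localization Breaks the Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren and Lee showed that an orthogonal network with $P$ equally weighted neurons in $\mathbb R^d$ can be learned by using its second-order Hermite terms to find the relevant subspace and its $L$-th order terms to find the directions. They left unequal weights open. We show that unequal weights make the problem easier by a polynomial factor, and that the low-degree method misses this gain.

For $L\in\{3,4\}$, which covers ReLU and generic links, we give an explicit sample threshold for every neuron and every weight vector. A polynomial-time algorithm attains it. A matching lower bound holds for low-degree estimators that may also use second-order side information without restriction. For generic weights the threshold is $dP+P^{3-4/(L+2)}$, while ordinary low-degree estimators need $P^{1+L/2}$ samples. Thus a noisy orthogonal ReLU network of width $d/2$ is efficiently learnable from $\tilde O(d^{7/3})$ samples, although polynomials of degree $d^{\Omega(1)}$ cannot beat its quadratic approximation with $d^{3-\varepsilon}$ samples. The same algorithm recovers ReLU networks with independent random directions from the optimal $\tilde O(dP)$ samples up to width $d^{3/4}$.

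## 1 Introduction

When a target function depends on a fixed number of directions, the cost of learning it is governed by the lowest degree at which those directions become visible [BAGJ21, DLB25]. Ren and Lee [RL24] observed that this description is too coarse for sums $\sum_{k\le P}\phi(v_k\cdot x)$ with many orthonormal directions. The second-order terms reveal only the span of the $v_k$. The next nonzero order $L$ is needed to separate them. Using the two orders in turn, they proved that online SGD succeeds with $\tilde O(dP^{L-1})$ samples.

Their analysis needs equal signal strengths, and they asked how the second-order terms should be used otherwise. We study this question for

$$f_*(x)=\sum_{k=1}^P a_k\,\phi(v_k\cdot x).$$

Suppose the $a_k$ are spread over an interval. There are two obvious strategies. One can diagonalize the empirical second moment, which isolates single neurons once $n\gtrsim dP+P^3$. Or one can keep only its leading subspace and decompose an $L$-th order tensor there, at cost $dP+P^{1+L/2}$.

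Both are suboptimal. Long before an eigenvector is close to a neuron, each neuron is already confined to a narrow window of eigenvectors. The tensor problem can be solved inside that window.

**Theorem 1.1 (Informal version of Theorem 2.3).** *Let $L\in\{3,4\}$, and consider a noisy orthogonal network of width $d/2$ with i.i.d. uniform weights. It can be learned in polynomial time from $\tilde O(d^{3-4/(L+2)})$ samples. This exponent is optimal for low-degree estimators with unrestricted second-order side information. Without the side information, they need $d^{1+L/2-o(1)}$ samples.*

**Organization.** Section 2 gives the setting, the algorithm and the results. Section 3 derives the threshold in an idealized model, and Section 4 explains how it is proved. Section 5 discusses limitations. All proofs are in the appendix.

### 1.1 Related work

Unequal weights have been studied for information exponent above two [RNWL25] and for purely quadratic links [BAEVW25]. Square-loss dynamics with several orders present are analyzed in [ZXDF26]. The work closest to ours is [DKLM26]. It shows that neuron $k$ emerges at $n\asymp d/a_k^2$ when $P$ stays fixed as $d\to\infty$. We determine when this law survives for growing $P$, and what replaces it.

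For $P\asymp d$ and independent directions, statistical physics suggests that recovering individual neurons can be computationally hard, with inconclusive evidence for some weight distributions [BCN+25]. For equal weights, [ZBG26] predict that SGD needs about $P^L$ samples.

Our first stage rests on a phenomenon known for deformed Wigner matrices [vSW19, Ben20]: eigenvectors spread over a mesoscopic range of energies. We prove the form of it that we need for empirical Hermite moments. Splitting a spectrum into blocks was used for tensor decomposition in [VX15]. Our second stage adapts ideas of [HSS15, MSS16, SS17].

The lower bound builds on the cumulant method of [SW22] and on Schwinger–Dyson equations for orthogonal matrices [CGM09, Cha19]. Failures of the low-degree method are known in other problems [BHJK25, JV26, Mao26]. In particular, [BHJK25] exploit the fact that eigenvalue computations see more than low-order moments. Here the failure occurs in a standard regression model with constant Gaussian noise.

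### 1.2 Our contributions

- We find a sample threshold for each neuron under arbitrary weights, with a polynomial-time algorithm and a matching lower bound.
- We prove a polynomial separation between efficient algorithms and low-degree estimators for learning two-layer networks.
- We extend the algorithm to independent, non-orthogonal directions.

## 2 Setup and main results

**Notations.** Constants $C,c>0$ depend only on $\phi$ unless stated otherwise, and $d$ is large. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $h_l$ be the normalized Hermite polynomials. Let $\mathcal H_l(x)$ be the symmetric tensor with $\langle u^{\otimes l},\mathcal H_l(x)\rangle=h_l(u\cdot x)$ for unit $u$. We write $\phi=\sum_l\hat\phi_lh_l$ and $\phi_{\ge3}=\sum_{l\ge3}\hat\phi_lh_l$.

### 2.1 Input and target function

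A sample is $(x,y)$, with $x\sim\mathcal N(0,I_d)$ and $y=f_*(x)+\xi$ for independent $\xi\sim\mathcal N(0,1)$. We assume $P\le d/2$, $a_k\ne0$ and $\|a\|\le1$. Except in Theorem 2.4, the columns of $V=(v_1,\dots,v_P)$ are orthonormal. Put $M=\sum_ka_kv_kv_k^\top$.

**Assumption 1.** The link $\phi$ is locally Lipschitz, and $\phi'$ grows at most polynomially. Moreover $\hat\phi_0=0$, $\hat\phi_2\neq0$, and $L:=\min\{l\ge3:\hat\phi_l\ne0\}$ is $3$ or $4$.

A linear term is allowed. After centering, ReLU, $|z|$ and $h_2+h_4$ have $L=4$. ReLU with a nonzero bias has $L=3$.

Let $r_k(m)$ be the $m$-th smallest of the numbers $|a_l-a_k|$, $l\in[P]$. With the convention $m/0=\infty$, define

$$n_k^*=\frac{d}{a_k^2}\ \vee\ \max_{1\le m\le P}\ \min\left\{\frac{m}{r_k(m)^2},\ \frac{m^{L/2}}{a_k^2}\right\}.\tag{1}$$

### 2.2 The algorithm

Fix an accuracy $\delta\le1/10$. Put $\Lambda=\log^{C_1}n$ for a large constant $C_1$, and $\beta=\delta^2\Lambda^{-4}$. The algorithm uses three batches of $n\ge d$ samples. It does not know $a$.

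**Stage 1.** From the first batch, form $\hat M=(n\hat\phi_2)^{-1}\sum_iy_i\mathcal H_2(x_i)$. A *window* is a matrix $O\in\mathbb R^{d\times m}$ of orthonormal eigenvectors for $m$ consecutive eigenvalues of $\hat M$. Let $\lambda$ be the smallest of them. The window is *admissible* if they all lie within $\beta|\lambda|$ of $\lambda$ and

$$n\lambda^2\ge\beta^{-3}(d+m^{L/2}).$$

**Stage 2.** Linear maps on $m\times m$ matrices are measured in the operator norm induced by $\|\cdot\|_F$. For such a map and a standard Gaussian matrix $Q$, let
$$\sigma(\Psi)=\|\mathbb E\Psi(Q)\Psi(Q)^\top\|\vee\|\mathbb E\Psi(Q)^\top\Psi(Q)\|.$$
For every admissible window, do the following.

1. Compute $(n\lambda\hat\phi_L)^{-1}\sum_iy_i\mathcal H_L(O^\top x_i)$ on the second and third batches, obtaining $\hat T$ and $\hat T'$. If $L=4$, let $\hat\Phi(Q)=\hat T(Q,\cdot,\cdot)$. If $L=3$, let $\hat\Phi(Q)=\sum_j\hat T_jQ\hat T_j'$, where the subscript denotes a matrix slice.
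2. By semidefinite programming, find $\Psi$ with $\|\Psi-\hat\Phi\|\le2\beta$ and $\sigma(\Psi)\le3$.
3. Repeat $d^C$ times. Draw $Q$, and let $u$ be the top left singular vector of $\Psi(Q)$. Replace $u$ by the normalization of $\hat\Phi(uu^\top)u$, a total of $\lceil\log(1/\beta)\rceil$ times. Keep $Ou$ if $u^\top\hat\Phi(uu^\top)u\ge1-\delta^2/2$.

The output is a maximal set of kept vectors whose pairwise inner products are below $1/2$ in absolute value. The running time is $\mathrm{poly}(n)$.

### 2.3 Main results

**Theorem 2.1 (Upper bound).** *For all $a$ and orthonormal $V$, the following holds with probability at least $1-d^{-5}$. Every output vector is within $\delta$ of some $\pm v_l$. For every $k$ with $n\ge(\delta^{-1}\log n)^Cn_k^*$, exactly one output vector is within $\delta$ of $\pm v_k$.*

For the lower bound, the learner receives $n$ samples and also

$$\tilde M=M+n^{-1/2}Z,$$

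where $Z$ is an independent symmetric matrix with density proportional to $e^{-\|Z\|_F^2/4}$. This is a Gaussian version of $\hat M$, with the same order of noise.

Let $x_0$ be a test input. Let $\mathcal A_D$ be the class of predictors $\hat f$ that are polynomials of degree at most $D$ in $(y_1,\dots,y_n)$, with coefficients that are **arbitrary** measurable functions of $(x_0,x_1,\dots,x_n,\tilde M)$. Let $\mathcal A_D^0$ be the subclass that ignores $\tilde M$. It contains all degree-$D$ polynomials of the data.

**Theorem 2.2 (Lower bound).** *Fix $a$, and let $V$ be a uniformly random orthonormal frame.*

*(a) Any procedure that outputs at most $d$ unit vectors finds one with $|u\cdot v_k|\ge1/2$ with probability at most $C(1+na_k^2)/d$.*

*(b) For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Suppose $d^\varepsilon(n\vee d/a_k^2)\le n_k^*$ and $D\le d^{c_\varepsilon}$. Then for all $\hat f\in\mathcal A_D$ and all $g$ whose Hermite expansion starts at degree $L$ or higher,*

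$$\big|\mathbb E[\hat f\,g(v_k\cdot x_0)]\big|\le d^{-1/2-\varepsilon/4}\,\|\hat f\|_2\|g\|_2.$$

**Remark.** Whenever $n\le d^{-2\varepsilon}n_k^*$, either the probability in (a) vanishes or (b) applies. For comparison with (b), an orthonormal list $(u_j)$ containing $\pm v_k$ gives the predictor $\sum_jh_4(u_j\cdot x_0)$, whose correlation with $h_4(v_k\cdot x_0)$ is at least $d^{-1/2}$.

**Remark.** For equal weights, (1) gives $dP\vee P^{1+L/2}$. For a power law $a_k\propto k^{-\alpha}$, it gives $n_k^*\asymp(d+k^{2L/(L+2)})/a_k^2$. So the law $d/a_k^2$ holds up to $k\asymp d^{1/2+1/L}$ and changes exponent there.

Call the weights *generic* if the $\sqrt P\,a_k$ are i.i.d. uniform on $[1/2,1]$ and are unknown to the learner. The *risk* is $\mathbb E(\hat f-f_*(x_0))^2$, averaged over all randomness. The best quadratic approximation of $f_*$ has risk $\mathcal R_2=\frac7{12}\|\phi_{\ge3}\|_2^2>0$.

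**Theorem 2.3 (Main theorem).** *Let $V$ be a uniformly random orthonormal frame and let the weights be generic. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following hold for $D\le d^{c_\varepsilon}$.*

1. *A polynomial-time algorithm attains risk $o(1)$ from $\tilde O(dP+P^{3-4/(L+2)})$ samples.*
2. *If $d^\varepsilon(n\vee dP)\le P^{3-4/(L+2)}$, every $\hat f\in\mathcal A_D$ has risk at least $\mathcal R_2-o(1)$.*
3. *If $d^\varepsilon(n\vee dP)\le P^{1+L/2}$, every $\hat f\in\mathcal A^0_D$ has risk at least $\mathcal R_2-o(1)$.*

**Theorem 2.4 (Independent directions).** *Let the $v_k$ be independent and uniform on the sphere, and let the weights be generic. Put $R=(\delta^{-1}\log n)^C$. Suppose $P\le d/R$ and*
$$n\ge R\,(dP+P^{L+1}d^{-L/2}).$$
*Then with probability at least $1-d^{-5}$, the output consists of one vector within $\delta$ of $\pm v_k$ for each $k$.*

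For $P\le d^{1/2+1/L}$ this is $\tilde O(dP)$ samples. That is optimal for all algorithms, since the proof of Theorem 2.2(a) applies unchanged.

## 3 The idealized analysis

This section is heuristic, and no proof depends on it. Pretend that the moment tensors carry independent noise of size $n^{-1/2}$ per entry. Consider the $m$ neurons whose weights are nearest to $a_k$.

### 3.1 Stage 1: localizing a neuron

On their span, $M-a_kI$ has norm $r_k(m)$ and the noise has norm about $\sqrt{m/n}$. So the second-order terms split this cluster when $n\gg m/r_k(m)^2$.

The remaining neurons should shift the cluster's eigenvalues without mixing it much. The Davis–Kahan theorem does not see this, because it charges the full noise norm $\sqrt{d/n}$.

### 3.2 Stage 2: learning the directions

Inside an unsplit cluster we face tensor PCA of order $L$ in dimension $m$. This is efficiently solvable when $na_k^2\gg m^{L/2}$. Formula (1) says that every cluster around $k$ must be either split or solved.

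For generic weights $r_k(m)\asymp mP^{-3/2}$, so the two costs are $P^3/m$ and $Pm^{L/2}$. They meet at $m=P^{4/(L+2)}$.

## 4 From the idealized analysis to proofs

**The algorithm.** The entries of $\hat M$ are dependent. We remove one neuron from the labels, which makes its row conditionally Gaussian, and obtain an approximate formula for the resolvent. This produces a small window that contains almost all of $v_k$ (Appendix B). Other neurons may lie partly inside the window, so Stage 2 is analyzed for non-orthogonal components (Appendix C).

**The lower bound.** We cannot reveal all neurons but one, because $\tilde M$ would then reveal the last. We reveal everything except a rotation of an unsplit cluster. Its posterior is a weakly tilted Haar measure. We show that joint cumulants of $N$ of its entries have size about $m^{1-N}$. This makes the $m$ neurons behave like independent spikes (Appendix D).

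**The separation.** The risk of a predictor in $\mathcal A^0_D$ depends only on the first $2D$ moments of the weight distribution. We may therefore replace that distribution by one with $D+1$ atoms, whose clusters can never be split (Appendix E).

## 5 Conclusion and limitations

With unequal weights, the second-order terms determine the dimension in which the higher-order problem must be solved. The resulting exponents belong to neither order alone, and ordinary low-degree polynomials do not attain them.

Our algorithm is spectral and semidefinite, and we do not show that SGD reaches these rates. Theorem 2.2(b) concerns the class $\mathcal A_D$. It is evidence of hardness, not a proof for all efficient algorithms, and we do not claim that our algorithm belongs to that class. We leave open the case $L\ge5$, and the optimality of Theorem 2.4 for $P>d^{1/2+1/L}$.

## Appendix A Preliminaries

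"With high probability" (w.h.p.) means with probability $1-n^{-C'}$, for a constant $C'$ large enough for all union bounds below.

**Moments.** Let $\psi$ be centered, with polynomially growing derivative, and let $\|V\|\le2$. The Gaussian inequality $\|f-\mathbb Ef\|_p\le C\sqrt p\,\|\nabla f\|_p$ and Minkowski's inequality give

$$\Big\|\sum_lb_l\psi(v_l\cdot x)\Big\|_p\le p^C\|b\|,\qquad p\ge2.\tag{2}$$

So $\|y\|_p\le p^C$. By hypercontractivity, for $l\le4$ and any orthonormal $O\in\mathbb R^{d\times m}$,

$$\mathbb E\,y^2\langle S,\mathcal H_l(O^\top x)\rangle^2\le C\|S\|_F^2,\qquad\big\|\,y\,\|\mathcal H_l(O^\top x)\|_F\big\|_p\le p^Cm^{l/2}.\tag{3}$$

**Concentration.** Let $X_i$ be i.i.d. matrices of dimension at most $n^C$. Suppose $\|\mathbb EXX^\top\|\vee\|\mathbb EX^\top X\|\le s^2$ and $\big\|\|X\|\big\|_p\le p^Cb$ for all $p\ge2$. Truncating at $b\log^Cn$ and applying the matrix Bernstein inequality [Tro15] gives, w.h.p.,

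$$\Big\|\frac1n\sum_iX_i-\mathbb EX\Big\|\le\log^Cn\,\Big(\frac s{\sqrt n}+\frac bn\Big).\tag{4}$$

Put $\nu=\Lambda\sqrt{d/n}$. By (3) and (4), w.h.p. $\|\hat M-M\|\le\nu$. Likewise, the part of $\hat M$ coming from the term $a_l\phi(v_l\cdot x)$ of the label is within $|a_l|\nu$ of $a_lv_lv_l^\top$.

We use the Hanson–Wright inequality [Ver18] in two forms. For a fixed complex matrix $G$, for $b\sim\mathcal N(0,\Sigma)$, and for a uniform unit vector $v$ in dimension $d\ge\Lambda$, w.h.p.

$$|b^\top Gb-\operatorname{Tr}\Sigma G|\le\Lambda\|\Sigma\|\|G\|_F,\qquad|v^\top Gv-d^{-1}\operatorname{Tr}G|\le\Lambda\|G\|_F/d.\tag{5}$$

**Typical structure.** For independent directions with $P\le\beta^{14}d$, the standard singular value bounds [Ver18] give $\|V^\top V-I\|\le\beta$ w.h.p.

For generic weights, Chernoff bounds give the following with probability $1-d^{-10}$, for all $k$:

$$r_k(m)\le C(m+\log d)P^{-3/2},\qquad r_k(m)\ge cmP^{-3/2}\ \text{ if }m\ge C\log d.\tag{6}$$

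On this event, $n_k^*=\tilde\Theta(dP+P^{3-4/(L+2)})$ for all $k$.

## Appendix B Stage 1: localizing a neuron

Let $z=s+i\eta$ with $\eta>0$. Put $G=(\hat M-z)^{-1}$ and $G_{ll}=v_l^\top Gv_l$. For real $u$ we have $\operatorname{Im}u^\top Gu=\eta\|Gu\|^2$. Deleting a row and column of $\hat M$, or adding a symmetric rank-one matrix, changes $\operatorname{Tr}G$ by at most $1/\eta$.

Let $O_s$ be the window of eigenvalues in $[s-\eta,s+\eta]$. The function $\eta^2/((t-s)^2+\eta^2)$ is at most $1$, and is at least $1/2$ exactly on this interval. Hence

$$1-\|O_s^\top v_k\|^2\le2(1-\eta\operatorname{Im}G_{kk}),\qquad\operatorname{rank}O_s\le2\eta^2\|G\|_F^2.\tag{7}$$

**Lemma B.1 (Choice of the center).** *Suppose $\|(\hat M-a_k)v_k\|\le C\beta|a_k|$ and $|a_k|/\sqrt n\le\eta\le\beta|a_k|$. Then $\operatorname{Re}G_{kk}=0$ for some $s$ with $|s-a_k|\le|a_k|/2$.*

*Proof.* Let $\mu$ be the spectral measure of $\hat M$ at $v_k$. The function $U(s)=\int\log((t-s)^2+\eta^2)\,d\mu(t)$ has derivative $-2\operatorname{Re}G_{kk}$. By Jensen's inequality, $U(a_k)\le\log(C\beta^2a_k^2)$.

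By Chebyshev's inequality, all but $C\beta^2$ of the mass of $\mu$ lies within $|a_k|/4$ of $a_k$. So $|s-a_k|\ge|a_k|/2$ implies
$$U(s)\ge\log(a_k^2/16)-C\beta^2\log n>U(a_k).$$
Take $s$ to be a global minimizer of $U$. ∎

### B.1 Orthonormal directions

Complete the $v_l$ to an orthonormal basis, work in that basis, and set $a_l=0$ for $l>P$.

**Lemma B.2.** *Suppose*

$$\eta\ge\beta^{-2}\,\frac{1+|a_k|\sqrt d}{\sqrt n},\qquad\eta+\sqrt{d/n}\le\beta^2|a_k|,\qquad\frac1n\sum_{l\le d}\frac1{(a_l-a_k)^2+\eta^2}\le\beta.$$

*Then w.h.p. there is $s$ with $|s-a_k|\le|a_k|/2$, $\|O_s^\top v_k\|^2\ge1-C\beta$ and $\operatorname{rank}O_s\le Cn\eta^2$.*

*Proof.* The hypotheses give $\nu\le\beta|a_k|$ and $|a_k|\nu+\Lambda/\sqrt n\le\beta\eta$. Put
$$\tau=\frac{\mathbb Ey^2}{2\hat\phi_2^2n}\asymp\frac1n,\qquad\omega=z+\tau\operatorname{Tr}G.$$
We first show that w.h.p., for all $|s-a_k|\le|a_k|/2$ and all $l$ with $|a_l|\le3|a_k|$,

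$$-1/G_{ll}=\omega-a_l+O(\beta\operatorname{Im}\omega).\tag{8}$$

Let $N$ be the minor of $\hat M$ without index $l$, let $b$ be the off-diagonal part of column $l$, and let $G'=(N-z)^{-1}$. The Schur complement formula reads
$$-1/G_{ll}=z-\hat M_{ll}+b^\top G'b.$$
By (4), $|\hat M_{ll}-a_l|\le\beta\eta$.

Let $N_0,b_0,G_0$ be the same objects computed from the labels $y^0=y-a_l\phi(x_l)$. Then $\|N-N_0\|$ and $\|b-b_0\|$ are at most $|a_l|\nu\le3\beta\eta$.

Write $x'$ for $x$ without coordinate $l$. Given all pairs $(y_i^0,x_i')$, the matrix $G_0$ is fixed. The vector $b_0$ is then centered Gaussian with covariance

$$\Sigma=\frac1{2\hat\phi_2^2n^2}\sum_i(y_i^0)^2x_i'x_i'^\top.$$

Bessel's inequality gives $\|\mathbb E(y^0)^2(x'x'^\top-I)\|_F\le C$. Also $\mathbb E(y^0)^2=\mathbb Ey^2-O(a_l^2)$, and (4) gives $\|\Sigma-\mathbb E\Sigma\|\le\nu/n$. Therefore
$$\|\Sigma\|\le C/n,\qquad\|\Sigma-\tau I\|_F\le C(1+|a_k|\sqrt d)/n.$$
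With $Y_0=\eta+\tau\eta\|G_0\|_F^2$, (5) yields

$$|b_0^\top G_0b_0-\tau\operatorname{Tr}G_0|\le C\beta\eta\sqrt\tau\,\|G_0\|_F\le C\beta Y_0.$$

A net of mesh $n^{-C}$ makes this uniform in $s$, since all terms are $\mathrm{poly}(n)$-Lipschitz. Taking imaginary parts gives $\eta\|G_0b_0\|^2\le2Y_0$.

The identity $G'-G_0=G'(N_0-N)G_0$ gives $\|G'u\|\le2\|G_0u\|$ for all $u$. It follows that

$$|b^\top G'b-b_0^\top G_0b_0|\le C\beta\eta(1+\|G_0b_0\|^2)\le C\beta Y_0,\qquad\tau|\operatorname{Tr}G'-\operatorname{Tr}G_0|\le C\beta Y_0.$$

Finally, $\tau|\operatorname{Tr}G-\operatorname{Tr}G'|\le\tau/\eta\le\beta\eta$. Hence $Y_0=(1+O(\beta))\operatorname{Im}\omega$, and (8) follows.

Now take $s$ from Lemma B.1. By (8) with $l=k$, we have $\operatorname{Re}\omega=a_k+O(\beta\operatorname{Im}\omega)$. So for $|a_l|\le3|a_k|$,

$$\operatorname{Im}G_{ll}\le\frac{2\operatorname{Im}\omega}{(a_l-a_k)^2+(\operatorname{Im}\omega)^2}.\tag{9}$$

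Since $\operatorname{Im}\omega\ge\eta$, these indices contribute at most $C\beta\operatorname{Im}\omega$ to $\tau\operatorname{Im}\operatorname{Tr}G$.

For the other indices, $|a_l-z|\ge|a_k|$ and $(a_l-z)Gv_l=v_l-G(\hat M-M)v_l$. They contribute at most
$$2\tau\eta\,(d+\nu^2\|G\|_F^2)/a_k^2\le C\beta\operatorname{Im}\omega.$$

Thus $\operatorname{Im}\omega-\eta=\tau\eta\|G\|_F^2\le C\beta\operatorname{Im}\omega$. It follows that $-1/G_{kk}=i\eta(1+O(\beta))$ and $\|G\|_F^2\le Cn$. Apply (7). ∎

### B.2 Independent directions

**Lemma B.3.** *Let the directions be independent, with $P\le\beta^{14}d$ and all $\sqrt P\,a_l\in[1/2,1]$. Suppose*

$$\eta\ge\beta^{-2}a_k\big(d^{-1/2}+\sqrt{d/n}\big),\qquad\eta+\sqrt{d/n}\le\beta^2a_k,\qquad\frac{a_k^2}d\sum_{l\le P}\frac1{(a_l-a_k)^2+\eta^2}\le\beta^2.$$

*Then the conclusion of Lemma B.2 holds with the rank bound $Cd\eta^2/a_k^2$.*

*Proof.* Put $\bar G=d^{-1}\operatorname{Tr}G$ and $\omega=-1/\bar G$. Then $\operatorname{Im}\omega=|\omega|^2\operatorname{Im}\bar G$, and this is at least $\eta$ by Cauchy–Schwarz. At least $d/2$ eigenvalues of $\hat M$ lie in $[-\nu,\nu]$. So for $|s-a_k|\le a_k/2$,
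$$d\eta\operatorname{Im}\bar G\ge cd\eta^2/a_k^2\ge c\beta^{-4}.$$

Let $G'$ be the resolvent of $\hat M-a_lv_lv_l^\top$. Let $G_0$ be the resolvent of the matrix computed from the labels $y-a_l\phi(v_l\cdot x)$. These two matrices differ by at most $2\beta\eta$ in norm, and $G_0$ is independent of $v_l$.

As in the previous proof, the resolvent identity gives $d^{-1}\operatorname{Tr}G_0=\bar G+O(\beta\operatorname{Im}\bar G)$. The error in (5) is at most $C\Lambda\sqrt{\operatorname{Im}\bar G/(d\eta)}\le\beta\operatorname{Im}\bar G$. One more use of the resolvent identity gives $v_l^\top G'v_l=\bar G+O(\beta\operatorname{Im}\bar G)$, uniformly in $s$ by a net.

The Sherman–Morrison formula says $-1/G_{ll}=-1/(v_l^\top G'v_l)-a_l$. So (8) holds for all $l\le P$ with this $\omega$.

Lemma B.1 applies because $\|V^\top V-I\|\le\beta$. At its center $s$ we obtain (9) and $|\omega|^2\le C(a_k^2+(\operatorname{Im}\omega)^2)$. Therefore

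$$\sum_{l\le P}\operatorname{Im}G_{ll}\le C\operatorname{Im}\bar G\,\Big(P+\sum_{l\le P}\frac{a_k^2}{(a_l-a_k)^2+\eta^2}\Big)\le C\beta^2d\operatorname{Im}\bar G.$$

Equivalently, $\|GV\|_F\le C\beta\|G\|_F$. Hence $\|I+zG\|_F=\|G\hat M\|_F\le C\beta\|zG\|_F$, which implies $\|I+zG\|_F\le C\beta\sqrt d$.

So $\|zG\|_F^2=(1+O(\beta))d$ and $z\bar G=-1+O(\beta)$. This gives
$$\operatorname{Im}\omega=\frac{\eta\|G\|_F^2}{d|\bar G|^2}=(1+O(\beta))\eta.$$
Conclude by (8) and (7). ∎

## Appendix C Stage 2: recovery of the directions

Assume $\|V^\top V-I\|\le\beta$ and $\|\hat M-M\|\le\nu$. Fix an admissible window. Then $\|(M-\lambda)O\|\le2\beta|\lambda|$.

Since $\|M\|_F\le2$, any window with $\|(M-\lambda)O\|\le|\lambda|/2$ satisfies

$$m\lambda^2\le C.\tag{10}$$

For an admissible window this gives $m^2\le n$.

Let $\Omega=O^\top V$, with columns $w_l$. Let $b_l=a_l/\lambda$ and $B=\operatorname{diag}(b)$. From $\lambda B\Omega^\top=(V^\top V)^{-1}V^\top MO$ we get

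$$\|\Omega\|\le1+\beta,\qquad\|(B-I)\Omega^\top\|\le C\beta,\qquad\|b_lw_l\|\le\|B\Omega^\top\|\le1+C\beta.\tag{11}$$

The mean of $\hat T$ and $\hat T'$ is $T=\sum_lb_lw_l^{\otimes L}$. Define $\Phi$ like $\hat\Phi$, with $T$ in their place. Writing $\circ$ for the entrywise product,

$$\Phi(Q)=\Omega\big(\Xi\circ(\Omega^\top Q\Omega)\big)\Omega^\top,\qquad\Xi=\begin{cases}B,&L=4,\\B\Omega^\top\Omega B,&L=3.\end{cases}$$

**Lemma C.1.** *W.h.p., $\|\hat\Phi-\Phi\|\le\beta$.*

*Proof.* For $L=4$, apply (4) to the $m^2\times m^2$ unfolding. By (3), the error is at most $\Lambda m/\sqrt{n\lambda^2}\le\beta$.

Let $L=3$. For symmetric slices $S_j$, put $|S|=\|\sum_jS_j^2\|^{1/2}$, the norm of the $m\times m^2$ unfolding. Then $|T|^2=\|\Phi(I)\|\le C$. By (3) and (4), $|\hat T|\le C+\Lambda m/\sqrt{n\lambda^2}$.

Let $H_j$ be the slices of $\mathcal H_3(O^\top x)$. For fixed $S$, the map $Q\mapsto y\sum_jS_jQH_j$ is self-adjoint and has norm at most $|y|\,|S|\,\|\mathcal H_3(O^\top x)\|_F$. Applying (3) to each entry gives

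$$\mathbb E\,y^2\Big\|\sum_jS_jQH_j\Big\|_F^2\le Cm\sum_j\|S_jQ\|_F^2\le Cm|S|^2\|Q\|_F^2.$$

By (4) and $m^2\le n$, the map $Q\mapsto\sum_jS_jQ(\hat T'_j-T_j)$ has norm at most $\Lambda|S|\sqrt{m/(n\lambda^2)}$. Use this with $S=\hat T$, and its mirror image with $S=T$. The total error is at most $C\Lambda\beta^{3/2}+\Lambda^2\beta^3\le\beta$. ∎

**Lemma C.2.** *Let $u$ be a unit vector and $p=\Omega^\top u$.*

1. *$\sigma(\Phi)\le2$.*
2. *$u^\top\Phi(uu^\top)u\le(1+C\beta)\max_lp_l^2$.*
3. *Suppose $\|w_k\|^2\ge1-C\beta$, and put $w=w_k/\|w_k\|$. If $\|u-w\|\le\rho\le1$, then $\|\Phi(uu^\top)-ww^\top\|_F\le C(\rho^2+\beta)$.*

*Proof.* (1) For standard Gaussian $Q$, the covariance of $\Omega^\top Q\Omega$ is at most $\|\Omega\|^4I$. Hence
$$\mathbb E\|\Phi(Q)u\|^2\le\|\Omega\|^4\sum_{l,l'}\|w_l\|^2\,\Xi_{ll'}^2\,p_{l'}^2.$$
The sum $\sum_l\|w_l\|^2\Xi_{ll'}^2$ equals $\|b_{l'}w_{l'}\|^2$ if $L=4$. It equals $\sum_l\|b_lw_l\|^2\langle w_l,b_{l'}w_{l'}\rangle^2$ if $L=3$. Both are at most $1+C\beta$ by (11). Finally, $\Phi(Q)^\top=\Phi(Q^\top)$.

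(2) The left side is $\sum_lb_lp_l^4$ or $\|\Omega B(p\circ p)\|^2$. Use $\|p\|,\|Bp\|\le1+C\beta$.

(3) Put $\epsilon=\rho^2+\beta$. We have $p_k=1-O(\epsilon)$ and $b_k=1+O(\beta)$. By (11), the sums over $l\ne k$ of $p_l^2$, of $b_l^2p_l^2$ and of $\langle w_l,w\rangle^2$ are all $O(\epsilon)$.

For $L=4$, $\Phi(uu^\top)=\sum_lb_lp_l^2w_lw_l^\top$, and the claim follows. For $L=3$,
$$\Phi(uu^\top)=(b_kp_kw_kw_k^\top+N)^2,\qquad N=\sum_{l\ne k}b_lp_lw_lw_l^\top.$$
Here $\|N\|_F^2\le C\epsilon$ and $\|Nw\|\le C\epsilon$, which suffices. ∎

**Lemma C.3.** *With probability at least $1-d^{-10}$, every vector kept from this window is within $\delta$ of some $\pm v_l$. Moreover, for every $k$ with $\|w_k\|^2\ge1-C\beta$, some kept vector is within $\delta$ of $\pm v_k$.*

*Proof.* By Lemmas C.1 and C.2(2), a kept vector has $\langle Ou,v_l\rangle^2\ge1-0.6\,\delta^2$ for some $l$. This is the first claim.

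The map $\Phi$ is strictly feasible for the semidefinite program, so the algorithm finds $\Psi$ with $\|\Psi-\Phi\|\le3\beta$. Write $Q=t\,ww^\top+Q'$, with $t\sim\mathcal N(0,1)$ independent of $Q'$. Jensen's inequality and the Gaussian matrix series bound [Tro15] give

$$\mathbb E\|\Psi(Q')\|\le\mathbb E\|\Psi(Q)\|\le\sqrt{2\sigma(\Psi)\log(2m)}.$$

Fix a small constant $\rho_0$. With probability $d^{-O(1)}$, the variable $t$ exceeds a large multiple of $\sqrt{\log d}$ and $\|\Psi(Q')\|$ is at most twice this bound. Then $\|\Psi(Q)/t-ww^\top\|\le\rho_0/10$ by Lemma C.2(3). So the starting vector is within $\rho_0$ of $\pm w$. Some repetition achieves this, except with probability $e^{-d}$.

By Lemma C.2(3), each update takes the distance $\rho\le\rho_0$ to at most $C(\rho^2+\beta)\le\rho/4+C\beta$. The final $u$ is therefore within $C\beta$ of $\pm w$. It passes the test, and $Ou$ is within $C\sqrt\beta\le\delta$ of $\pm v_k$. ∎

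## Appendix D The lower bound

**Proposition D.1.** *Let $\varepsilon\in(0,1)$, let $m$ be large, and put $a=|a_k|$. Let $\mathcal B\ni k$ be a set of $m$ neurons with $|a_l-a_k|\le r$ on $\mathcal B$, where $0<r\le a/2$. Suppose*

$$nr^2\le m^{1-\varepsilon},\qquad na^2\le m^{L/2-\varepsilon},\qquad ma^2\le m^{-\varepsilon}.$$

*Let $D=\lfloor m^{c}\rfloor$, where $c=c(\varepsilon)>0$ is small. Then for $\hat f$ and $g$ as in Theorem 2.2(b),*
$$|\mathbb E[\hat fg(v_k\cdot x_0)]|\le m^{-L/4+\varepsilon}\|\hat f\|_2\|g\|_2.$$

We normalize $\|g\|_2=1$. We choose $c$ so that each of the finitely many fixed powers $D^C$ below is at most $m^{\varepsilon/10}$.

### D.1 Reduction to one cluster

Identify $\mathcal B$ with $[m]$. Let $\hat a$ be the unit vector along $(a_l)_{l\in\mathcal B}$, and let $\Pi=I-\hat a\hat a^\top$. The entries of $\hat a$ are at most $3/\sqrt m$ in size, so the absolute row sums of $\Pi$ are at most $4$.

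Generate $V$ from a uniform frame $V_0$ by setting $V_{\mathcal B}=V_{0,\mathcal B}W$ and keeping the other columns. Here $W$ is independent and Haar distributed on $\{W\in O(m):W\hat a=\hat a\}$. We condition on
$$\mathcal F=\sigma(V_0,\tilde M,x_0,\dots,x_n).$$

Put $\bar x_i=V_{0,\mathcal B}^\top x_i$. At $z=W^\top\bar x_i$, the functions $\sum_la_lz_l$ and $\sum_lh_2(z_l)$ do not depend on $W$. Call their linear combinations *invariant*. Up to an $\mathcal F$-measurable shift, $y_i$ is therefore $F_i+\xi_i$, where

$$F_i=F(W^\top\bar x_i),\qquad F(z)=\sum_{l\le m}\phi_l(z_l),\qquad\phi_l=a_l\phi_{\ge3}+(a_l-a_k)\hat\phi_2h_2.$$

Let $\Delta=\operatorname{diag}(a_l-a_k)$ and $Y=V_{0,\mathcal B}^\top\tilde MV_{0,\mathcal B}-a_kI$. Given $\mathcal F$, the density of $W$ is proportional to $\exp(\frac n2\operatorname{Tr}YW\Delta W^\top)$.

Except with probability $2e^{-m/4}$, we have $\|Y\|\le y_*:=4\sqrt{m/n}$. We assume this in Sections D.2 and D.3. Write $W=\hat a\hat a^\top+U$, where $U$ is orthogonal on $\hat a^\perp$. Put $m'=m-1$ and

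$$A=\frac{\Pi\Delta\Pi}{16r},\quad q_*=\frac{\Pi\Delta\hat a}{16r},\quad B=\frac{\Pi Y\Pi}{y_*},\quad p_*=\frac{\Pi Y\hat a}{y_*}.$$

All four have norm at most $1$. The absolute row sums of $A$ are at most $1$, and the entries of $q_*$ are at most $m^{-1/2}$ in size. The density of $U$ is proportional to $e^H$, where

$$H=\theta m'\big[\operatorname{Tr}(BUAU^\top)+2p_*^\top Uq_*\big],\qquad\theta=32r\sqrt{nm}/m'\le64m^{-\varepsilon/2}.$$

Below, $\kappa$ denotes joint cumulants under this law.

### D.2 Cumulants of the posterior

A *diagram* is a tensor with row indices $i_1,\dots,i_N$ and column indices $j_1,\dots,j_N$ of the form

$$R(i_1,\dots,i_N)\prod_{\{s,s'\}\in\varsigma}Q^{ss'}(j_s,j_{s'})\prod_{\{s\}\in\varsigma}q^s(j_s).$$

Here $\varsigma$ partitions $[N]$ into pairs and singletons, and $\|R\|_F\le m^{N/4}$. Each $Q^{ss'}$ is symmetric, with absolute row sums at most $1$. Each $q^s$ has entries at most $m^{-1/2}$ in size. The *mass* of a linear combination is the sum of the absolute values of its coefficients.

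**Lemma D.2.** *For $N\le200D^2$, the tensor $\kappa(W_{i_1j_1},\dots,W_{i_Nj_N})$ is a combination of diagrams with mass at most $D^{CN}m^{1-N}$.*

*Proof.* The term $\hat a\hat a^\top$ matters only for $N=1$, where it is three times a diagram. So consider $f_s=p_s^\top Uq_s$, with $p_s=\Pi e_{i_s}$ and $q_s=\Pi e_{j_s}$.

*Formal expressions.* View $U$ as a map from a column space, carrying $A,q_s,q_*$, to a row space, carrying $B,p_s,p_*$.

- A *word* is a composable product $w$ of $U,U^\top,A,B$.
- An *atom* is a word with one of the listed vectors, of the matching type, at each end. A normalized trace $\frac1{m'}\operatorname{Tr}w$ is also an atom.
- A *monomial* is a formal product of atoms. Its value is at most $1$ in size.
- Its *degree* is the number of letters $U,U^\top$. Its *height* is twice its degree minus its number of atoms of positive degree.

Put $J=\lceil6N\log_2m\rceil$ and $K=N+2NJ\le D^C$. All degrees below are at most $K$. Let $\rho$ be a large constant multiple of $K$. For a formal combination $f$ of monomials, let $\|f\|_\rho$ be its mass, with each monomial weighted by $\rho^{\text{height}}$.

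*Integration by parts.* Let $X$ range over the matrices $E_{ij}-E_{ji}$, $i<j$, in an orthonormal basis of $\hat a^\perp$. Let $\partial_X$ differentiate along $e^{tX}U$, and define

$$\Gamma(f,f')=\frac1{m'}\sum_X\partial_Xf\,\partial_Xf',\qquad\mathcal Lf=\frac1{m'}\sum_X\partial_X^2f+\Gamma(H,f).$$

Invariance of Haar measure gives $\mathbb E[(\mathcal Lh)e^S]=-\mathbb E[\Gamma(h,S)e^S]$. Take $S=\sum_{j\ge2}t_jf_j$, divide by $\mathbb Ee^S$, and differentiate once in each $t_j$ at zero. For arbitrary smooth $f_j$ this yields

$$\kappa(\mathcal Lh,f_2,\dots,f_N)=-\sum_{j\ge2}\kappa\big(\Gamma(h,f_j),(f_i)_{i\ne1,j}\big).\tag{12}$$

*Action on monomials.* The derivative $\partial_X$ replaces one $U$ by $XU$, or one $U^\top$ by $-U^\top X$. Direct computation gives

$$\sum_XXSX=S^\top-(\operatorname{Tr}S)I,\qquad\sum_X\operatorname{Tr}(XS)\operatorname{Tr}(XS')=\operatorname{Tr}(SS'^\top)-\operatorname{Tr}(SS').$$

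By the second identity, insertions into two different atoms produce two monomials of the same total degree. Their height is larger by at most $1$. They carry an extra factor $1/m'$ if one of the two atoms is a trace. In particular,

$$\|\Gamma(f,f')\|_\rho\le2K^2\rho\,\|f\|_\rho\|f'\|_\rho/m'.\tag{13}$$

Let $f$ be a monomial of degree $e\ge1$. The terms of $\mathcal Lf$ are of three kinds.

- Two insertions at the same letter contribute $-e(1-1/m')f$ in total.
- Two insertions at different letters of one atom give, through the term $(\operatorname{Tr}S)I$, a split of that atom with coefficient $\pm1$. If the two letters are equal, both new atoms have positive degree. Otherwise the two letters cancel, by $U^\top U=I$. In both cases the height drops.
- Every other term, including those of $\Gamma(H,f)$, has coefficient at most $2\theta+1/m'$ in size. It raises the degree by at most $2$ and the height by at most $4$.

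There are $O(e^2)$ terms. Define $\mathcal Kf=f+\mathcal Lf/e$, set $\mathcal K=0$ in degree zero, and extend linearly. Then
$$\|\mathcal Kf\|_\rho\le CK\big(\rho^{-1}+\rho^4(\theta+1/m')\big)\|f\|_\rho\le\tfrac12\|f\|_\rho.$$
Iterating $J$ times writes any $f$ as

$$f=f^\circ-\mathcal Lh+\mathcal K^Jf,\qquad\|f^\circ\|_\rho,\ \|h\|_\rho\le2\|f\|_\rho,\tag{14}$$

where $f^\circ$ has degree zero and is thus constant.

*Recursion.* Substitute (14) into the first argument of the cumulant, apply (12), and set aside the term containing $\mathcal K^J$. This removes one argument. By (13), it multiplies the product of the norms, summed over all terms, by at most $4NK^2\rho/m'\le D^C/m$. When one argument remains, use $\mathbb Ef=f^\circ+\mathbb E\mathcal K^Jf$.

The initial product of norms is $\rho^N$. So we end with a combination of degree-zero monomials of mass at most $D^{CN}m^{1-N}$. Its coefficients do not depend on the indices.

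Each $p_s$ and $q_s$ appears exactly once in each of these monomials. Row indices therefore enter through matrices $\Pi B^j\Pi$ or vectors $B^jp_*$. Column indices enter through $\Pi A^j\Pi$ or $A^jq_*$. Each monomial is thus at most $4^N$ times a diagram.

A cumulant of at most $N$ variables is bounded by $N^N$ times the product of their suprema. So the terms set aside total at most $2^{1-J}(N\rho)^N\le m^{-5N}$ in each of the $m^{2N}$ entries. A coordinate tensor is $m^{N/2}$ times a diagram, so these terms add mass at most $m^{1-N}$. ∎

### D.3 Cumulants of functions

Let $\zeta=D^{C_2}m^{-1/4}$ for a large constant $C_2$. For a function $G$ on $\mathbb R^m$ with Hermite coefficients $\hat G(\mu)$, $\mu\in\mathbb N^m$, define

$$[G]=\max_j\sum_{\mu:\,\mu_j\ge1}\zeta^{|\mu|}\,|\hat G(\mu)|.$$

**Lemma D.3.** *Let $0\le t\le D$. Let $G_0$ be a centered function of one coordinate. Let each of $G_1,\dots,G_t$ be a sum of functions of at most $D$ coordinates, and let $I_1,\dots,I_t$ be invariant. Then, in $L^2$ over the $\bar x_s$,*

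$$\big\|\kappa\big(G_0(W^\top\bar x_0),\dots,G_t(W^\top\bar x_t)\big)\big\|_2\le[G_0]\prod_{s=1}^t[G_s-I_s]+m^{-5D}\prod_{s=0}^t\|G_s\|_2.$$

*Proof. Low degrees.* First suppose all $G_s$ have degree at most $\ell=100D$. Invariant functions and constants do not change the cumulant, so we subtract them.

Expand $G_s=\sum_{l\ge1}\langle S_{s,l},\mathcal H_l\rangle$ with symmetric tensors $S_{s,l}$. Put $\|S\|_*=\max_j\sum_{j_2,\dots,j_l}|S(j,j_2,\dots,j_l)|$. Then

$$\|S_{s,l}\|_*\le\sqrt{l!}\;\zeta^{-l}[G_s].\tag{15}$$

Fix degrees $l_0,\dots,l_t$ with sum $N\le200D^2$. Consider the cumulant of $t+1$ products of entries of $W$, with $l_s$ factors in group $s$. Contract its column indices with the $S_{s,l_s}$. The Frobenius norm of the result bounds the $L^2$ norm of the corresponding term.

By the Leonov–Shiryaev formula [LS59], a cumulant of products is a sum over the partitions $\pi$ of the $N$ factors that connect all groups. The summand is the product of the cumulants of the blocks of $\pi$. By Lemma D.2, it is a combination of diagrams whose partitions $\varsigma$ refine $\pi$, with mass at most $D^{CN}m^{|\pi|-N}$.

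Fix such a diagram, with $u$ singletons. Its pairs define a graph on the groups, with $\chi$ components, say. We obtain $\pi$ from $\varsigma$ by $(N+u)/2-|\pi|$ merges, and $\pi$ connects all groups. Hence
$$\chi-1\le(N+u)/2-|\pi|.$$

To sum over the column indices, choose a spanning tree in each component, with group $0$ as one of the roots. Bound the entries of the non-tree matrices by $1$ and the singleton entries by $m^{-1/2}$. Now sum from the leaves inward. A non-root group costs $\|S_{s,l_s}\|_*$. So does group $0$, whose tensor has one nonzero entry. Each other root costs an extra factor $m$.

The contribution of $\pi$ is therefore at most

$$D^{CN}m^{|\pi|-N}\cdot m^{N/4}\cdot m^{\chi-1-u/2}\prod_s\|S_{s,l_s}\|_*\le(D^Cm^{-1/4})^N\prod_s\|S_{s,l_s}\|_*.$$

There are at most $N^N\le D^{CN}$ partitions. Use (15) and sum over the degrees. For large $C_2$ this gives the first term of the lemma.

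As a special case, $t=0$ gives $\|\mathbb E\,w_j^{\otimes\ell}\|_F\le\zeta^\ell$ for every column $w_j$ of $W$.

*High degrees.* Let $G$ be the part of some $G_s$ above degree $\ell$. Split it into at most $m^D$ orthogonal pieces $G_S$, according to the support $S$ of the multi-index. Here $|S|\le D$. For an independent copy $W'$ of $W$, the Hermite expansion gives

$$|\mathbb E_x\,G_S(W^\top x)G_{S'}(W'^\top x)|\le\|W_S^\top W'_{S'}\|^\ell\,\|G_S\|_2\|G_{S'}\|_2.$$

We have $\|W_S^\top W'_{S'}\|\le D\max_{j,j'}|w_j\cdot w'_{j'}|$. Also $\ell$ is even, and $\mathbb E(w_j\cdot w'_{j'})^\ell\le\zeta^{2\ell}$ by the special case. Since $D\zeta^2\le m^{-1/3}$,

$$\mathbb E_{W,W'}|\mathbb E_x\,G(W^\top x)G(W'^\top x)|\le m^{D+2}(D\zeta^2)^\ell\|G\|_2^2\le m^{-30D}\|G\|_2^2.$$

The inputs $\bar x_s$ are independent. So any joint moment over $W$ has $L^2$ norm at most the product of the norms of its factors. By the last display, it gains a factor $m^{-15D}$ if one factor is $G$.

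Truncate the $G_s$ one at a time, and expand each error cumulant in moments. The total error is at most $(t+1)^{t+2}m^{-15D}\prod_s\|G_s\|_2$. ∎

### D.4 Powers of the signal

Put $\gamma=rm^{-1/2}+am^{-L/4}$. The hypotheses give $n\gamma^2\le4m^{-\varepsilon}$.

**Lemma D.4.** *For $1\le j\le D$ we have $\|F^j\|_2\le D^Ca\sqrt m$. Moreover, $[F^j-I_j]\le D^C\gamma$ for some invariant $I_j$.*

*Proof.* Let $p\le8D$. By (2), $\|\phi_l\|_p\le D^Ca$, and every partial sum of the $\phi_l(z_l)$ has $L^p$ norm at most $D^Ca\sqrt m\le1$. This gives the first claim.

Put $c_s=a^2+r\mathbf 1_{s=2}+a\mathbf 1_{s\ge L}$. Then $\sum_{i=1}^DD^i|\mathbb E\phi_l^ih_s|\le D^Cc_s$ for $s\ge1$. Expand $F^j$ by the multinomial theorem, treating the coordinates outside the support of $\mu$ as one summand. This gives

$$|\widehat{F^j}(\mu)|\le\prod_{l:\,\mu_l\ge1}D^Cc_{\mu_l}.$$

Let $\gamma_1=D^C\sum_s\zeta^sc_s\le D^C(a^2m^{-1/4}+\gamma)$. Then $m\gamma_1\le D^Ca\sqrt m\le1/2$. Below we use $a\le m^{-1/2}$ and $L\le4$.

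Multi-indices with at least two nonzero entries contribute at most
$$\sum_{u\ge2}m^{u-1}\gamma_1^u\le D^C(a^4\sqrt m+m\gamma^2)\le D^C\gamma$$
to $[F^j]$. Those with a single nonzero entry $s\ge3$ contribute at most $D^C(a^2m^{-3/4}+am^{-L/4})\le D^C\gamma$.

It remains to treat $\alpha_{l,s}=\mathbb E[F^jh_s(z_l)]$ for $s=1,2$. For $l\ne k$, write $F=F_0+S$ with $S=\phi_l(z_l)+\phi_k(z_k)$. Let $\tilde S$ be $S$ with $z_l$ and $z_k$ exchanged. Then $\|S-\tilde S\|_4\le Cr$, and

$$\alpha_{l,s}-\alpha_{k,s}=\sum_{i\ge1}\binom ji\,\mathbb E[F_0^{j-i}]\;\mathbb E[(S^i-\tilde S^i)h_s(z_l)].$$

For $i=1$, the last factor is $0$ if $s=1$ and $O(r)$ if $s=2$. For $i\ge2$ it is at most $r(D^Ca)^{i-1}$. So
$$|\alpha_{l,1}-\alpha_{k,1}|\le D^Cra,\qquad|\alpha_{l,2}-\alpha_{k,2}|\le D^Cr.$$

Take $I_j=\alpha_{k,1}\sum_l(a_l/a_k)z_l+\alpha_{k,2}\sum_lh_2(z_l)$. Since $|\alpha_{k,1}|\le D^Ca^2$, the remaining coefficients contribute at most $D^C(ram^{-1/4}+rm^{-1/2})\le D^C\gamma$. ∎

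### D.5 Proof of Proposition D.1

We use a variant of the argument of [SW22]. Condition on $\mathcal F$. Put $\psi=g(v_k\cdot x_0)$ and $\mathbf F=(F_1,\dots,F_n)$. Then $\hat f=p(\mathbf F+\xi)$ for a polynomial $p$ of degree at most $D$.

Let $\bar p(u)=\mathbb E_\xi p(u+\xi)$. For $S\subseteq[n]$, let $t_S(u)$ be the vector with entries $\partial^\alpha\bar p(u)/\sqrt{\alpha!}$, indexed by the $\alpha$ with support $S$. Parseval's identity in $\xi$ reads

$$\mathbb E_\xi\,p(u+\xi)^2=\sum_S\|t_S(u)\|^2.\tag{16}$$

For $\alpha$ with support $S$, put $\kappa_\alpha=\kappa(\psi,(F_i^{\alpha_i})_{i\in S})$. Let $\mathbf F^S$ be $\mathbf F$ with the coordinates in $S$ set to zero. Then

$$\mathbb E[\hat f\psi\mid\mathcal F]=\sum_{|\alpha|\le D}\frac{\kappa_\alpha}{\alpha!}\,\mathbb E\big[\partial^\alpha\bar p(\mathbf F^{\operatorname{supp}\alpha})\mid\mathcal F\big].\tag{17}$$

By linearity it suffices to check this for $\bar p(u)=u^\mu$. Then only the restrictions of $\mu$ to subsets of its support survive on the right. The identity becomes the moment–cumulant formula, grouped by the block that contains $\psi$.

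For $i\in S$, differentiating $t_S$ in $u_i$ amounts to applying a fixed matrix of norm at most $\sqrt D$. Taylor's formula therefore gives
$$\|t_S(\mathbf F^S)\|\le3\big(1\vee D^2\max_i|F_i|\big)^D\,\|t_S(\mathbf F)\|.$$
Apply Cauchy–Schwarz to (17) and use (16):

$$\mathbb E[\hat f\psi\mid\mathcal F]^2\le9\,\Theta\;\mathbb E[\hat f^2\mid\mathcal F]\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!},\qquad\Theta=1+\sum_i\mathbb E[(D^2F_i)^{2D}\mid\mathcal F].\tag{18}$$

By (2), $\mathbb E(\Theta-1)\le n(D^Cma^2)^D\le m^{-10}$. So the event $\mathcal E=\{\Theta\le2,\ \|Y\|\le y_*\}$ has probability at least $1-2m^{-10}$. It is independent of $\psi$, because $v_k\cdot x_0$ is standard Gaussian given everything except $x_0$. Hence
$$|\mathbb E[\hat f\psi\mathbf 1_{\mathcal E^c}]|\le2m^{-5}\|\hat f\|_2.$$

When $\|Y\|\le y_*$, apply Lemmas D.3 and D.4. Since $[g(z_k)]\le2\zeta^L$ and $\sum_{j\ge1}1/j!\le2$,

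$$\mathbb E_{\bar x}\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}\le2\sum_{t\le D}(2n)^t\Big[4\zeta^{2L}(D^C\gamma^2)^t+m^{-10D}(D^Cma^2)^t\Big]\le C\zeta^{2L}.$$

The last step uses $2nD^C\gamma^2\le1/2$ and $2nD^Cma^2\le m^4$.

By (18) and Cauchy–Schwarz, $|\mathbb E[\hat f\psi\mathbf 1_{\mathcal E}]|\le C\zeta^L\|\hat f\|_2$. Finally, $C\zeta^L+2m^{-5}\le m^{-L/4+\varepsilon}$. ∎

## Appendix E Proofs of the main theorems

**Proof of Theorem 2.1.** There are at most $d^2$ windows, and they are independent of the last two batches. So Lemma C.3 holds for all admissible windows at once. The final selection then retains exactly one vector for each neuron found. It remains to exhibit an admissible window containing $v_k$ when $n\ge\beta^{-14}n_k^*$.

Put $m_*=(a_k^2n_k^*)^{2/L}$, so that $\sqrt d\le m_*\le a_k^2n_k^*$. Define $\eta$ by
$$n\eta^2=2\beta^{-4}(m_*+a_k^2d).$$
The first two hypotheses of Lemma B.2 hold, the second because $\eta^2\le4\beta^{10}a_k^2$ and $d/n\le\beta^{14}a_k^2$.

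By (1), every $m>m_*$ satisfies $r_k(m)^2\ge m/n_k^*$. Therefore

$$\frac1n\sum_{l\le d}\frac1{(a_l-a_k)^2+\eta^2}\le\frac{m_*}{n\eta^2}+\frac{n_k^*(1+\log d)}n+\frac d{na_k^2}\le\beta.$$

Lemma B.2 gives a window with $\|O^\top v_k\|^2\ge1-C\beta$. It has $|\lambda|\ge|a_k|/3$, and its eigenvalues lie within $2\eta\le\beta|\lambda|$ of $\lambda$. By that lemma and (10), its rank satisfies

$$m\le C\min\{n\eta^2,a_k^{-2}\}\le C\beta^{-4}(m_*+\sqrt d)\le C\beta^{-4}m_*.$$

So $\beta^{-3}(d+m^{L/2})\le C\beta^{-11}a_k^2n_k^*\le n\lambda^2$, and the window is admissible. ∎

**Proof of Theorem 2.4.** We may assume $R\ge\beta^{-14}$. Put
$$m_*=1+P^2/d,\qquad\eta^2=\beta^{-5}a_k^2\,(m_*/d+d/n).$$
The first two hypotheses of Lemma B.3 hold. By (6), the left side of the third is at most

$$\frac{Ca_k^2}d\Big(\frac{\log d}{\eta^2}+\frac{P^{3/2}}\eta\Big)\le C\beta^5\log d+C\beta^{5/2}\le\beta^2.$$

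By Lemma B.3, (10) and $n\ge dP$, the resulting window has rank
$$m\le C\min\{\beta^{-5}(m_*+d/P),\,P\}\le C\beta^{-5}(m_*+\sqrt d).$$
Thus $\beta^{-3}(d+m^{L/2})\le C\beta^{-13}(d+(P^2/d)^{L/2})\le n\lambda^2$. Conclude by Lemma C.3 as before. ∎

**Proof of Theorem 2.2.** (a) Condition on the other directions. Then $v_k$ is uniform on the unit sphere of a space of dimension at least $d/2$. The Kullback–Leibler divergence of the data from the data with $a_k=0$ is at most $Cna_k^2$.

With $a_k=0$, the output is independent of $v_k$, so it succeeds with probability at most $de^{-cd}$. By data processing, the true success probability $q$ satisfies $q\log(e^{cd}/d)\le Cna_k^2+\log2$.

(b) Since $n_k^*>d/a_k^2$, there is $m_0$ with
$$r_k(m_0)\le r:=\sqrt{m_0/n_k^*},\qquad m_0^{L/2}\ge a_k^2n_k^*\ge d^{1+\varepsilon}.$$
Then $r\le|a_k|d^{-\varepsilon/2}\le|a_k|/2$, and $\|a\|\le1$ gives $m_0a_k^2\le4$.

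Put $m=\lceil m_0d^{-\varepsilon/8}\rceil\ge\sqrt d$. Let $\mathcal B$ consist of $k$ and the $m-1$ other neurons nearest to it in weight. Then

$$nr^2\le md^{-7\varepsilon/8},\qquad na_k^2\le m^{L/2}d^{-3\varepsilon/4},\qquad ma_k^2\le8d^{-\varepsilon/8}.$$

So Proposition D.1 applies with $\varepsilon/10$. Its bound is
$$m^{-L/4+\varepsilon/10}\le d^{-(1+\varepsilon)/2+\varepsilon/8+\varepsilon/10}\le d^{-1/2-\varepsilon/4}.\qquad∎$$

**Proof of Theorem 2.3.** *Part 1.* Apply Theorem 2.1 and (6) with $\delta=1/\log d$. Replace the output by the nearest orthonormal frame $\tilde V$, or by an arbitrary frame if it does not contain $P$ vectors.

On success, $\|\tilde V-V\|_F^2\le4\delta^2P$ after adjusting signs and order. Put $J=V^\top\tilde V$. For $l\ge2$,

$$\Big\|\sum_ka_k(\tilde v_k^{\otimes l}-v_k^{\otimes l})\Big\|_F^2=2\|a\|^2-2\sum_{k,k'}a_ka_{k'}(J_{kk'})^l\le\frac{2(l+2)}P\sum_k(1-J_{kk})\le4(l+2)\delta^2.$$

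We used $1-t^l\le l(1-t)$ and $\sum_{k'\ne k}(J_{kk'})^2\le2(1-J_{kk})$.

Consider the coordinates $x_j$, together with the even and odd parts of $(\phi-\hat\phi_1h_1)(\tilde v_k\cdot x)$. These functions are orthogonal, and their span does not depend on the signs of the $\tilde v_k$. Since $\sum_ll\hat\phi_l^2<\infty$, the target is within $C\delta$ of this span.

Estimate the at most $2d$ coefficients by empirical averages on a fourth batch. This adds $O(d/n)$ to the risk. The failure event contributes $O(d^{-5})$.

*A common step for parts 2 and 3.* Fix $a$. Let $\mathcal S$ be a set of neurons to which Theorem 2.2(b) applies with $\varepsilon/2$, and put $f_{\mathcal S}=\sum_{k\in\mathcal S}a_k\phi_{\ge3}(v_k\cdot x_0)$. We have $\mathbb E[f_*f_{\mathcal S}]=\|f_{\mathcal S}\|_2^2$ and $\sum_k|a_k|\le\sqrt d$. Hence

$$\|\hat f-f_*\|_2^2\ge2\,\mathbb E[(f_*-\hat f)f_{\mathcal S}]-\|f_{\mathcal S}\|_2^2\ge\|f_{\mathcal S}\|_2^2-2d^{-\varepsilon/8}\|\hat f\|_2.$$

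If $\|\hat f\|_2>2\|f_*\|_2$, the left side already exceeds $\|f_*\|_2^2$. In either case,

$$\|\hat f-f_*\|_2^2\ge\|\phi_{\ge3}\|_2^2\sum_{k\in\mathcal S}a_k^2-Cd^{-\varepsilon/8}.\tag{19}$$

*Part 2.* On the event (6) we may take $\mathcal S=[P]$. Average (19) over $a$.

*Part 3.* We may assume $D=\lfloor d^{c_\varepsilon}\rfloor$ with $c_\varepsilon\le\varepsilon/10$. Let $\hat f\in\mathcal A_D^0$. For fixed directions, inputs and noise, the labels are affine in $a$. So $(\hat f-f_*(x_0))^2$ is a polynomial of degree at most $2D$ in $a$.

Gauss–Legendre quadrature provides a probability measure with $D+1$ atoms in $[1/2,1]$ whose first $2D+1$ moments are those of the uniform law. Drawing the $\sqrt P\,a_k$ independently from it changes neither the risk of $\hat f$ nor $\mathbb E\|a\|^2$.

Under this law, group the neurons into classes of equal weight. Let $\mathcal S$ be the union of the classes of size at least $P/(D+1)^2$. It misses at most $P/(D+1)=o(P)$ neurons.

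For $k\in\mathcal S$, take $m$ in (1) to be the size of its class, so that $r_k(m)=0$. This gives

$$n_k^*\ge P^{1+L/2}(D+1)^{-4}\ge d^{\varepsilon/2}\,(n\vee d/a_k^2).$$

So (19) applies. Averaging it over $a$ shows that the risk is at least $\mathcal R_2-o(1)$. ∎
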